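# BROKEN 1's AND CYCLIC STAFFING

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every member of a workforce works the same fixed pattern of periods, and that only the starting times may be chosen. When the pattern is an arithmetic progression, the method of Bartholdi, Orlin, and Ratliff finds a smallest workforce efficiently. We prove the converse. For every other fixed pattern, such as a shift with one lunch break, the problem is NP-hard when the requirements are written in binary. On a cycle of $n$ periods it is then NP-hard even to come within $n^{1-\varepsilon}$ workers of the optimum, and the linear programming bound can be wrong by a number of workers proportional to $n$.

## 1. One Pattern, Many Starting Times

Let $S$ be a finite set of integers with least element $0$ and greatest element $d$. We call $S$ a *pattern*. A worker on *shift* $j$ covers the periods $j+S$. On a cycle of $n>d$ periods with nonnegative integer requirements $b$, the smallest workforce solves

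$$\min \sum_j x_j\quad\text{s.t.}\quad (Ax)_i=\sum_{\sigma\in S}x_{i-\sigma}\ge b_i\ \text{ for all } i,\qquad x\ge 0,\ \text{integer}, \tag{1.1}$$

where subscripts are read modulo $n$.

For $S=\{0,1,\dots,k-1\}$, $A$ is the $(k,n)$ matrix of Bartholdi, Orlin, and Ratliff [2]. They solve this case in polynomial time, even with arbitrary nonnegative costs (their Lemma 7.1). They also show that the optimal value of (1.1) is then the linear programming value rounded up (their Lemma 9.1). Real shifts have breaks, so we ask which other patterns are as well behaved.

Some kinds of interruption are known to cause trouble. Bartholdi [1] proved cyclic staffing NP-complete when the availability of workers is part of the input. Hochbaum and Levin [5] showed NP-hardness for matrices with two blocks of 1's per column. Briański, Lassota, Pekárková, Pilipczuk, and Reuter [4] proved it for integer programs with bounded variables and coefficients of size at most 8, in which each variable appears in at most two consecutive constraints. All of these reductions design the matrix to suit the instance. In (1.1), with $S$ fixed, there is only one matrix of each order, and only the right-hand side can be designed. Covering by translates of a fixed set has been studied for $b\equiv1$; see Bollobás, Janson, and Riordan [3]. We know of no earlier hardness result for (1.1) with any fixed pattern.

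**Theorem 1.1:** Fix $S$, and let the input be $n$ and $b$, with the entries of $b$ in binary.

(a) If $S=\{0,s,\dots,(k-1)s\}$ for some $k,s\ge1$, then (1.1) is solvable in polynomial time, and its value exceeds that of its linear relaxation by less than $s$.

(b) If $S$ is not an arithmetic progression, then:

1. it is NP-complete to decide whether a given number of workers suffices;
2. for each fixed $\varepsilon>0$, it is NP-hard to find a schedule within $n^{1-\varepsilon}$ workers of the optimum;
3. there is a constant $n_0=n_0(S)$ such that, for every $n>d$, some $b$ makes the value of (1.1) exceed that of its linear relaxation by at least $\lfloor n/n_0\rfloor$.

Part (b) holds even if $b$ must vanish on $d$ consecutive periods, so that time is in effect linear.

Part (a) belongs to [2]. Put $g=\gcd(s,n)$, and list each residue class modulo $g$ in steps of $s$. Then (1.1) splits into $g\le s$ problems with $(k,n/g)$ matrices, and each loses less than one worker to rounding.

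The rest of the paper proves (b). Sections 2–4 show that every pattern other than a progression can multiply and divide by 2 and by 3. Sections 5–7 show that these operations, with their round-off, encode satisfiability.

## 2. Gears

Until Section 8, periods and shifts are indexed by all the integers. Put $D=S-S$. A set of periods is *coverable* if one shift covers all of it. Thus two periods are coverable exactly when their difference is in $D$. We use the following throughout.

**Observation 2.1:** If $\min R_2=\max R_1+d$, then the only shift that meets both $R_1$ and $R_2$ is shift $\max R_1$. In $R_1\cup R_2$ it covers just $\max R_1$ and $\min R_2$.

A *packing* is a vector $y\ge0$ of weights on the periods such that each shift $j$ covers total weight $y(j+S)\le1$. The shift is *tight* if equality holds.

Let $R$ be a finite set of periods with least element $\ell$ and greatest element $h>\ell$. The *shifts of* $R$ are $\ell-d,\dots,h$. In $R$, the *first* of them covers only $\ell$ and the *last* covers only $h$. The others are *inner*.

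Let $\alpha,\beta$ be positive integers and let $\Lambda>0$. We call $R$, together with an integer vector $w$ on its shifts, an *$(\alpha,\beta)$-gear of capacity $\Lambda$* if:

(i) $w_{\ell-d}=-\alpha$, $w_h=\beta$, and $(Aw)_i=0$ for all $i\in R$;

(ii) for each $\lambda\in[0,\Lambda]$, some packing supported on $R$ has $y_\ell=1-\lambda/\alpha$ and $y_h=1-\lambda/\beta$, and makes tight every inner shift with $w_j\ne0$.

**Example 2.1:** Let $S=\{0,1,3\}$ and $R=\{0,1,3,4\}$. The shifts $-3,0,1,3,4$ give the columns of

$$\begin{bmatrix}1&1&0&0&0\\0&1&1&0&0\\0&1&0&1&0\\0&0&1&1&1\end{bmatrix},$$

and every other shift meets $R$ at most once. The vectors $w=(-1,1,-1,-1,2)$ and $y=(1-\lambda,\ \lambda/2,\ \lambda/2,\ 1-\lambda/2)$ make this a $(1,2)$-gear of capacity 1.

A gear trades $\alpha$ workers on its first shift for $\beta$ workers on its last. Any better trade costs extra workers, as we now show.

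**Lemma 2.1:** Given a gear and $N>0$, put $x^0_j=N|w_j|$, and impose the requirements $Ax^0$ on $R$. For any real $x\ge0$ on the shifts of $R$ that meets them, let

$$e=\sum_j(x_j-x^0_j),\qquad u=x^0_{\ell-d}-x_{\ell-d},\qquad v=x_h-x_h^0 .$$

Then

$$e\ge\lambda\,(v/\beta-u/\alpha)\qquad\text{for } 0\le\lambda\le\Lambda. \tag{2.1}$$

Moreover, for $|z|\le N$ the vector $x^0+zw$ is feasible and has $(e,u,v)=(0,\alpha z,\beta z)$.

*Proof:* With $y$ as in (ii),

$$0\le y\cdot A(x-x^0)=e-\sum_j(x_j-x_j^0)\bigl(1-y(j+S)\bigr).$$

An inner shift is tight or has $x^0_j=0$, so its term in the sum is nonnegative. The first and last shifts contribute $-\lambda u/\alpha$ and $\lambda v/\beta$. This gives (2.1).

At $\lambda=0$ all shifts with $w_j\neq0$ are tight, so $\sum_j w_j=y\cdot Aw=0$. The last assertion now follows from (i). Q.E.D.

New gears can be made from old ones in two ways.

**Observation 2.2:** Reversing time and negating $w$ turns an $(\alpha,\beta)$-gear for the mirror pattern $d-S$ into a $(\beta,\alpha)$-gear for $S$ of the same capacity.

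**Observation 2.3:** An $(\alpha,\beta)$-gear and a $(\beta,\gamma)$-gear yield an $(\alpha,\gamma)$-gear with the smaller of their capacities. To see this, start the second $2d$ periods after the first ends, and add the midway period with weight $\lambda/\beta$.

Call $S$ *well geared* if it has gears of types $(1,2)$, $(2,1)$, $(1,3)$, $(3,1)$ and if, for some $\pi\in\{2,3\}$, it has gears of types $(\pi-1,\pi)$ and $(\pi,\pi-1)$ with capacity $\pi-1$.

## 3. Laying Track

Example 2.1 can be lengthened. A *track* is a sequence of periods $p_1<\dots<p_L$ such that

$$p_{i+2}-p_i\in D,\qquad\text{and}\qquad p_j-p_i\notin D\ \text{ whenever } j\ge i+3. \tag{3.1}$$

Its *gaps* are the numbers $p_{i+1}-p_i$. For $1\le i\le L-2$, its *label* $\epsilon_i$ is 1 if $\{p_i,p_{i+1},p_{i+2}\}$ is coverable, and 0 otherwise.

Let $\eta=\pm1$, and let $r,k$ be positive integers with $r\equiv\eta\pmod 4$ and $k\equiv\eta\pmod 3$. For even $m\ge2$, an *$m$-track of type $(r,k)$* is a track such that:

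- its labels spell $1\,0^r(1^k0^r)^{m-2}$, where exponents denote repetition;
- its last gap is in $D$;
- $p_{i+1}-p_i\notin D$ whenever $\epsilon_{i-1}=\epsilon_i=0$.

**Lemma 3.1:** The shifts of such a track carry an integer vector $w$ with first entry $1$, last entry $-\eta m$, and $Aw=0$ on the track. For each $0\le\delta\le1/(2m-2)$, some packing supported on the track has weight $m\delta$ at $p_1$ and $\frac12+\eta\delta$ at $p_L$, and makes tight every inner shift with $w_j\ne0$.

*Proof:* For $i\le L-2$, choose a shift $J_i$ that covers $p_i$ and $p_{i+2}$, and also $p_{i+1}$ if $\epsilon_i=1$. Choose $J_{L-1}$ covering $p_{L-1}$ and $p_L$, and let $J_L$ be the last shift. By (3.1) and the labels, none of these covers any further period of the track. Put $\epsilon_{L-1}=1$.

Let $w$ be $1$ on the first shift, $\omega_i$ on $J_i$, and zero elsewhere. Write $y_i$ for the weight of $p_i$. The required equations are

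$$\omega_{i-1}+\epsilon_i\omega_i+\omega_{i+1}=0,\qquad y_i+\epsilon_iy_{i+1}+y_{i+2}=1\qquad(1\le i\le L-1),$$

with $\omega_0=0$, $\omega_1=-1$, and $y_{L+1}=0$.

In the *basic case* $r=k=1$ we have $L=2m$, and the labels alternate. A solution is

$$\omega_{2j+1}=(-1)^{j+1},\qquad \omega_{2j}=(-1)^{j+1}j,$$

$$y_{2j}=\tfrac12+(-1)^j\delta,\qquad y_{2j+1}=\begin{cases}(m-j)\delta,& j\text{ even},\\ \tfrac12-(m-j)\delta,& j\text{ odd}.\end{cases}$$

It has the asserted end values. The weights are nonnegative, and every consecutive pair occurs in an equation with label 1. Hence each pair $(y_i,y_{i+1})$ lies in the triangle $\Delta=\{(a,a'):a,a'\ge0,\ a+a'\le1\}$.

In general, label $\epsilon_i$ advances the pair $(y_i,y_{i+1})$ by the map $T_{\epsilon_i}$, where

$$T_\epsilon(a,a')=(a',\,1-a-\epsilon a'),$$

and advances $(\omega_{i-1},\omega_i)$ by the linear part of that map. The map $T_0$ has order 4 and preserves the unit square. The map $T_1$ has order 3 and preserves $\Delta$. So the blocks $0^r$ and $1^k$ act as $T_0^\eta$ and $T_1^\eta$.

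If $\eta=1$, start from the basic values. At the end of each block the pairs are those of the basic case.

If $\eta=-1$, note that exchanging coordinates conjugates $T_\epsilon$ to $T_\epsilon^{-1}$. Start with the basic $y_1$, and exchange the basic values of $y_2$ and $y_3$. After the first label, the $y$-pair is the basic pair exchanged. The $\omega$-pair is $(-1,1)$, which is the basic pair exchanged and negated. Both relations persist at the end of each block. Thus $(y_{L-1},y_L)=(\frac12+\delta,\frac12-\delta)$, $y_{L+1}=0$, and $\omega_L=m$.

It remains to see that $y$ is a packing. All weights lie in $[0,1]$. A shift meets the track within three consecutive members. If it covers $p_i$ and $p_{i+2}$, its weight is at most $y_i+\epsilon_iy_{i+1}+y_{i+2}=1$. Finally, $(y_i,y_{i+1})\in\Delta$ unless $\epsilon_{i-1}=\epsilon_i=0$, and in that case no shift covers both $p_i$ and $p_{i+1}$. Q.E.D.

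**Lemma 3.2:** If $S$ and $d-S$ each have a 2-track and a 6-track, all of one type, then $S$ is well geared.

*Proof:* Take a 2-track, negate its vector, and put $\delta=(1-\lambda)/2$ for $0\le\lambda\le1$. If $\eta=1$, this is a $(1,2)$-gear of capacity 1. If $\eta=-1$, the last entry is $-2$ and the last weight is $\lambda/2$. We then append period $p_L+d$ with weight $1-\lambda/2$ and give shift $p_L+d$ the entry 2, which again yields such a gear.

Next lay out five pieces, each beginning $d$ periods after its predecessor ends:

1. a single period;
2. a 6-track for $S$;
3. a single period;
4. the time reversal of a 2-track for $d-S$;
5. a single period.

On piece 2 use the vector of Lemma 3.1, whose end entries are $1$ and $-6\eta$. On piece 4 use $-3$ times the reversed vector, so that its end entries are $6\eta$ and $-3$. Give the first and last shifts of the whole the entries $-1$ and $3$.

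Take $\delta=\lambda/6$ in both tracks, and give the single periods the weights $1-\lambda$, $\frac12-\eta\delta$, and $1-\lambda/3$. By Observation 2.1, just four shifts join different pieces, and each is tight. We obtain a $(1,3)$-gear of capacity $3/5$.

The same constructions apply to $d-S$, so Observation 2.2 completes the proof, with $\pi=2$. Q.E.D.

**Lemma 3.3:** If $S\ne d-S$, then $S$ is well geared.

*Proof:* Choose $t\in S$ with $d-t\notin S$, and take the $2m-1$ gaps $t,d-t,t,\dots,t$. Since $\{0,t,d\}$ is coverable and $\{0,d-t,d\}$ is not, they form an $m$-track of type $(1,1)$. The same argument applies to $d-S$. Q.E.D.

## 4. The Same Backward as Forward

In this section $S=d-S$, and $S$ is not an arithmetic progression. Coverability is now preserved by reflection. Let $s$ be the least positive element of $S$, so that $d-s$ is the greatest element below $d$. The argument divides according to whether there exist $q,q'$ with

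$$q,\ q',\ q+q'-s\in S,\qquad q-s\notin S,\qquad q'-s\notin S. \tag{4.1}$$

For instance, $S=\{0,2,3,4,6\}$ satisfies (4.1) with $q=q'=3$.

**Lemma 4.1:** If (4.1) has a solution, then $S$ is well geared.

*Proof:* By (4.1), neither $q$ nor $q'$ is $0$, $s$, or $d$. Put $t_1=q-s$, $t_2=d-q'$, and $h=d-s$. Both $t_1$ and $t_2$ lie strictly between $0$ and $h$, and they differ because only $t_2$ is in $S$. From (4.1) and symmetry we get this table of coverage.

| period | shift $-q'$ | shift $-s$ | shift $0$ | shift $t_1$ |
|---|---|---|---|---|
| $0$ | 1 | 1 | 1 | 0 |
| $t_1$ | 1 | 1 | 0 | 1 |
| $t_2$ | 1 | 0 | 1 | 1 |
| $h$ | 0 | 1 | 1 | 1 |

Only shifts $-s$ and $0$ cover both $0$ and $h$. Hence a shift covering $h$ covers at most two of $0,t_1,t_2$.

First take the periods $(-q',0,t_1,t_2,h)$ and the shifts $(-q'-d,-q',-s,0,t_1,h)$, with

$$y=\left(1-\tfrac\lambda2,\ \tfrac\lambda6,\ \tfrac\lambda6,\ \tfrac\lambda6,\ 1-\tfrac\lambda3\right),\qquad w=(-2,2,-1,-1,-1,3).$$

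Since $h+q'>d$, no shift covers both $-q'$ and $h$. So $y$ is a packing for $0\le\lambda\le2$, and the table shows that we have a $(2,3)$-gear of capacity 2.

Next take the periods $(-d,0,t_1,t_2,h)$ and the shifts $(-2d,-d,-s,0,t_1,h)$, with

$$y=\left(1-\tfrac\lambda2,\ \tfrac\lambda2,\ \tfrac\lambda2,\ \tfrac\lambda2,\ 1-\lambda\right),\qquad w=(-2,2,-1,-1,1,1).$$

By the table and Observation 2.1, this is a $(2,1)$-gear of capacity $2/3$.

Observation 2.2 supplies a $(3,2)$-gear of capacity 2 and a $(1,2)$-gear. Observation 2.3 then supplies types $(1,3)$ and $(3,1)$. Take $\pi=3$. Q.E.D.

When (4.1) has no solution, we look for tracks in an auxiliary graph. Its vertices are the integers $g\notin S$ with $0<g<d$. Vertices $g,g'$, possibly equal, are adjacent if $g+g'\in S$ and $\{0,g,g+g'\}$ is not coverable. Each vertex $g$ is adjacent to $d-g$, and we call that edge *long*. A vertex is *marked* if it lies in $D$.

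**Lemma 4.2:** If (4.1) has no solution, some walk of odd length begins and ends at marked vertices.

*Proof:* Call a positive $\sigma\in S$ an *atom* if it is not the sum of two positive elements of $S$. We first show:

$(*)$ If $\sigma$ is an atom and $g$, $g+\sigma$ are vertices, then they have a common neighbor.

Indeed, $d-\sigma-g$ is joined to $g+\sigma$ by a long edge. A shift covering $0$ and $d-\sigma$ has the form $-\tau$ with $\tau,\sigma-\tau\in S$, so $\tau$ is $0$ or $\sigma$. Neither of these shifts covers $g$. Hence $d-\sigma-g$ is also adjacent to $g$, proving $(*)$.

Let $a$ be greatest with $0,s,\dots,as\in S$, and put $t=(a+1)s\notin S$. Let $q$ be the least element of $S$ outside $\{0,s,\dots,as\}$. Then $q-s\notin S$. Also $s$ is an atom, and $q$ is an atom if $s$ does not divide it.

We claim that

$$js-q\notin S\qquad(1\le j\le a+1). \tag{4.2}$$

Otherwise take the least offending $j$, and put $q'=js-q$. Then $q'-s\notin S$ and $q+q'-s=(j-1)s\in S$, which solves (4.1).

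Since $d-q\in S$, (4.2) shows that $as\ne d$. Thus $as\le d-s$, and $t$ is a vertex. Its neighbor $d-t=(d-s)-as$ is marked. It now suffices to find an even walk from $t$ to a marked vertex.

*Case 1: $q<as$.* Here $s$ does not divide $q$. By (4.2), $t-q$ and $as-q$ are vertices, and the latter is marked. Apply $(*)$ with $\sigma=q$, and then with $\sigma=s$.

*Case 2: $q>as$.* Since $q-s\notin S$, we have $q\neq d$, and so $t<q+s\le d$. Starting at $t$, repeatedly add $s$ if the current number is below $q$, and subtract $q$ if it is above. Stop on reaching $S$.

This process adds $s$ modulo $q+s$, starting at a multiple of $s$. It therefore stops, at the latest when it reaches $q\equiv-s$. All earlier values are vertices. If $s$ divides $q$, no subtraction occurs, so in either event $(*)$ joins successive vertices by walks of length 2. A subtraction lands strictly between $0$ and $s$, hence outside $S$. So the last vertex $g$ has $g+s\in S$, and is marked. Q.E.D.

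**Lemma 4.3:** If some walk of odd length begins and ends at marked vertices, then $S$ is well geared.

*Proof:* We first choose an odd walk $g_0,\dots,g_r$ whose ends are marked, whose other vertices are unmarked, and in which at least one of any two consecutive edges is long. The choice depends on whether

$$D\cap(S+S)\subseteq S. \tag{4.3}$$

If some $t$ violates (4.3), then $t$ and $d-t$ are marked vertices, and we take the long edge between them. If (4.3) holds, replace each vertex $g$ of the given walk by $g,d-g,g$. Cut the result at every marked vertex, and take a piece of odd length.

Since $g_0,g_r\in D\setminus S$, there are $\sigma,\tau\in S\setminus\{0,d\}$ with $\sigma+g_0\in S$ and $\tau+g_r\in S$. Let $k=4$ if $r\equiv1\pmod4$, and let $k=8$ otherwise.

Form a sequence of gaps as follows. Write $\sigma$. Then list the vertices of the walk $m-1$ times, alternately forward and backward. Between successive traversals insert $k-1$ gaps, namely $\tau,d-\tau,\dots,\tau$ when turning at the end $g_r$, and $\sigma,d-\sigma,\dots,\sigma$ when turning at the end $g_0$.

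Any two consecutive gaps have their sum in $S$. They give label 0 if both belong to a traversal, and label 1 otherwise. So we have an $m$-track of type $(r,k)$, provided that no three or more consecutive gaps have their sum in $D$.

If two consecutive gaps in such a stretch sum to $d$, the whole sum exceeds $d$. Any other stretch contains neither two consecutive inserted gaps nor three consecutive gaps of a traversal. Up to reversal, it is therefore

$$(\rho,g,g')\qquad\text{or}\qquad(\rho,g,g',\rho'),$$

where $gg'$ is an edge of the walk that is not long, and $\rho,\ \rho+g,\ \rho',\ g'+\rho'\in S$. By our choice of walk, such an edge exists only when (4.3) holds.

The sum $\rho+(g+g')$ lies in $S+S$. If it were in $D$, it would be in $S$. Then $\{\rho,\rho+g,\rho+g+g'\}\subseteq S$, contradicting the adjacency of $g$ and $g'$.

Likewise, if $(\rho+g)+(g'+\rho')$ were in $D$, it would be in $S$. Subtracting $\rho'$ would put $\rho+g+g'$ in $D$, which we have just excluded.

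Lemma 3.2 now applies. Q.E.D.

Together with Lemma 3.3, these results establish

**Lemma 4.4:** Every pattern that is not an arithmetic progression is well geared.

## 5. Mischief with Round-off

A row of gears passes along just one integer. We next show that one is enough.

A *program* is a finite sequence of steps

$$u\mapsto\lfloor\beta u/\alpha\rfloor+c,\qquad(\alpha,\beta)\in\{(1,2),(2,1),(1,3),(3,1)\},\quad c\text{ an integer}.$$

Write $f$ for their composition, and $F$ for their composition with the floors erased.

The next proof borrows an idea from Briański et al. [4]. One multiplies by a large power of one prime, divides by a smaller power of another, and then returns. This reads a remainder without losing the number. Their construction also uses equations and bounded auxiliary variables, whereas here we must manage with floors alone.

**Lemma 5.1:** Let $\{\pi,\pi'\}=\{2,3\}$. From a 3-CNF formula one can construct, in polynomial time, a program and a power $Q$ of $\pi'$ such that:

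(i) $F(u)=u+C$ for some constant $C\ge0$;

(ii) $f(u)\le u$ for all integers $u$;

(iii) $f$ has an integer fixed point if and only if the formula is satisfiable;

(iv) the fixed points form a union of residue classes modulo $Q$.

*Proof:* Let the variables be $X_1,\dots,X_\nu$. Put $Q_j=(\pi')^{j+2}$ for $0\le j\le\nu$, and put $Q=Q_\nu$. Let $P$ be the least power of $\pi$ exceeding $Q$.

A multiple $u$ of $Q_0$ encodes the assignment in which $X_j$ is true exactly when $Pu\bmod Q_j<Q_{j-1}$. These conditions concern different digits of $Pu$ in base $\pi'$, all above the lowest two. Since $P$ is invertible modulo $Q$, every assignment is encoded.

A literal in $X_j$ is false exactly when $Pu\bmod Q_j$ lies in a certain nonempty proper interval $I$ of $\{0,\dots,Q_j-1\}$. Put $c=Q_j-1-\max I$ and $g=Q_j-1-|I|\geq 0$. The *test* for this literal is the map

$$u\ \mapsto\ \left\lfloor\frac{Q_j\lfloor(Pu+c)/Q_j\rfloor-c+g}{P}\right\rfloor=u+\left\lfloor\frac{g-\bigl((Pu+c)\bmod Q_j\bigr)}{P}\right\rfloor .$$

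For every integer $u$, it returns $u-1$ if $Pu\bmod Q_j\in I$, and $u$ otherwise. It is a program of polynomial length, since multiplication and rounded-down division by a prime power can be done one factor at a time. With floors erased it returns $u+g/P$.

Our program first rounds down to a multiple of $Q_0$. Then, for each clause, it does the following.

1. Add 2.
2. For $i=1,2,3$ in turn, subtract $3-i$, apply the test for the $i$th literal, and add $3-i$ back.
3. Round down to a multiple of $Q_0$.

Each addition of a constant is absorbed in the preceding step.

Suppose that a clause receives a multiple $u$ of $Q_0$. As long as all earlier literals of the clause are false, its $i$th test is applied to $u$ itself. If all three are false, stage 2 ends at $u-1$, and the clause returns $u-Q_0$. Otherwise the test for the first true literal subtracts nothing. Stage 2 then ends in $[u,u+2]$, and the clause returns $u$, because $Q_0\ge4$.

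Hence $f(u)\le u$, with equality exactly when $u$ is a multiple of $Q_0$ that encodes a satisfying assignment. This gives (ii)–(iv). With floors erased, each stage adds a nonnegative constant, which gives (i). Q.E.D.

## 6. A Reduction

Let $S$ be well geared, with its prime $\pi$, and fix one gear of each required kind. Given a formula, take the program of Lemma 5.1. We shall simulate each step by a gear. To keep a schedule from profiting by hiring an extra worker inside the simulation, we amplify the input and reduce the output by the same large factor.

**Step 0: List the gears.** Take $k$ gears of type $(\pi-1,\pi)$, then one $(\alpha,\beta)$-gear for each step of the program, then $k$ gears of type $(\pi,\pi-1)$. The first and last $k$ are *outer* gears and have capacity $\pi-1$. The rest are *middle* gears. Number them all $1,\dots,M$.

Let gear $i$ have type $(\alpha_i,\beta_i)$ and capacity $\Lambda_i$. For a middle gear, let $c_i$ be the constant in its step. For all other $i\in\{0,\dots,M\}$, put $c_i=0$.

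**Step 1: Choose $k$.** Define *prices* by $\theta_0=1$ and $\theta_i=\theta_{i-1}\alpha_i/\beta_i$. Since $F$ has slope 1,

$$\theta_k=\theta_{M-k}=\bigl((\pi-1)/\pi\bigr)^k,\qquad\theta_M=1.$$

Take the least $k\geq1$ such that

$$2\alpha_i\theta_{i-1}\le\Lambda_i\ \text{ for every middle gear},\qquad\sum_i\theta_i|c_i|<\tfrac12. \tag{6.1}$$

**Step 2: Lay them out.** Translate the gears so that their end periods $\ell_i,h_i$ satisfy $\ell_{i+1}=h_i+2d$, and put $h_0=\ell_1-2d$. For $0\le i\le M$, call period $h_i+d$ *link* $i$. It is covered by shifts $h_i$ and $h_i+d$. These are the last shift of gear $i$ and the first shift of gear $i+1$, except for the two *spare* shifts $h_0$ and $h_M+d$.

**Step 3: Set the requirements.** Put $N=3^M\bigl(\pi^kQ+\sum_i|c_i|\bigr)$. Let $x^0$ equal $N|w|$ on the shifts of each gear, $N$ on the spare shifts, and zero elsewhere. Require $Ax^0$ on the periods of the gears, $(Ax^0)_{h_i+d}-c_i$ on link $i$, and zero elsewhere. Put $K=\sum_jx^0_j$.

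The requirements are nonnegative, since $N\ge|c_i|$. If the program has $M_0$ steps, then $\theta_i\le3^{M_0}(2/3)^k$ for $k\le i\le M-k$. So $k$, $M$, and $\log N$ are polynomial in the size of the formula, and the construction takes polynomial time.

## 7. Correctness of the Reduction

A shift that is neither spare nor a shift of a gear covers at most one period of positive requirement, and that period is a link. Its workers can be moved to the corresponding shift $h_i$, or dismissed. We may therefore assume that all such shifts are empty.

For a schedule $x$ and $0\le i\le M$, put

$$v_i=x_{h_i}-x^0_{h_i},\qquad u_{i+1}=x^0_{h_i+d}-x_{h_i+d}.$$

Let $e_i$ be the sum of $x-x^0$ over the shifts of gear $i$. Thus $e_i,u_i,v_i$ are the quantities of Lemma 2.1 for that gear. The requirement at link $i$ reads

$$u_{i+1}\le v_i+c_i, \tag{7.1}$$

and the number of workers exceeds $K$ by

$$E=v_0-u_{M+1}+\sum_{i=1}^Me_i. \tag{7.2}$$

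**Lemma 7.1:** If $K$ workers suffice, the formula is satisfiable.

*Proof:* Take a feasible integer schedule with $E\le0$, and put $\gamma_i=\theta_iv_i-\theta_{i-1}u_i$.

For an outer gear, $\alpha_i\theta_{i-1}=\beta_i\theta_i\le\pi-1$. So (2.1), with $\lambda=\alpha_i\theta_{i-1}$, gives $e_i\ge\gamma_i$. For a middle gear, (6.1) allows twice that value of $\lambda$, and gives $e_i\ge2\gamma_i$. Taking $\lambda=0$ gives $e_i\ge0$ for every gear.

Rearranging (7.2), and using (7.1) and (6.1), we obtain

$$0\ge E=\sum_{i=0}^M\theta_i(v_i-u_{i+1})+\sum_{i=1}^M(e_i-\gamma_i)>-\tfrac12+\tfrac12\sum_{i\text{ middle}}e_i .$$

The $e_i$ are nonnegative integers, so every middle gear has $e_i=0$. It therefore has $\gamma_i\le0$, that is, $v_i\le\beta_iu_i/\alpha_i$. By (7.1) and integrality,

$$u_{i+1}\le\lfloor\beta_iu_i/\alpha_i\rfloor+c_i\qquad\text{for every middle gear } i.$$

Put $U=u_{k+1}$ and $U'=u_{M-k+1}$. The steps of the program are nondecreasing maps, so $U'\le f(U)$.

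On the other hand, $c_i=0$ for $i\le k$ and for $i>M-k$. Hence (7.2) and (7.1) give

$$0\ge E\ge v_0-u_{M+1}+\sum_{i\text{ outer}}\gamma_i\ge\theta_k(U-U').$$

Thus $U\le U'\le f(U)\le U$, and $U$ is a fixed point. Q.E.D.

**Lemma 7.2:** If the formula is satisfiable, $K$ workers suffice. Whether or not it is satisfiable, the linear relaxation has value at most $K$.

*Proof:* Suppose the formula is satisfiable. By Lemma 5.1 and the Chinese remainder theorem, $f$ has a fixed point $U$ divisible by $\pi^k$, with $0\le U<\pi^kQ$. Define integers

$$a_1=\theta_kU,\qquad a_{i+1}=\lfloor\beta_ia_i/\alpha_i\rfloor+c_i,\qquad z_i=\lfloor a_i/\alpha_i\rfloor\qquad(1\le i\le M).$$

Then $a_{k+1}=U=a_{M-k+1}$ and $a_{M+1}=a_1$. For an outer gear, $\alpha_i$ divides $a_i$. For a middle gear, one of $\alpha_i,\beta_i$ is 1. In both cases $\beta_iz_i+c_i=a_{i+1}$.

Add $z_iw$ to $x^0$ on gear $i$, and staff the spare shifts so that $v_0=u_{M+1}=a_1$. Since $|a_{i+1}|\le3|a_i|+|c_i|$, all $|a_i|$ and $|z_i|$ are at most $N$. So the schedule is nonnegative, and by Lemma 2.1 it meets the requirements of the gears. At link $i$ we have $u_{i+1}\le a_{i+1}=v_i+c_i$. Finally, $E=0$.

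For the relaxation, keep $x^0$ on the outer gears and the spare shifts. On the middle gears use the same recursion, starting from $a_{k+1}=0$ and with all floors erased. Every link holds with equality except possibly link $M-k$, where $v_{M-k}+c_{M-k}=F(0)\ge0=u_{M-k+1}$. Again $E=0$. Q.E.D.

## 8. Not Even Close

We return to cyclic time.

*Proof of Theorem 1.1(b):* By Lemma 4.4, the reduction applies to $S$. Its requirements lie in an interval of polynomial length. Append $d$ empty periods, and let $n_0$ be the length of the resulting block.

On a cycle of $n\ge mn_0$ periods, place $m$ copies of the block and leave the other periods empty. No shift reaches across $d$ empty periods. Hence both the integer and the fractional optimum are $m$ times those of Section 7.

Taking $m=1$, Lemmas 7.1 and 7.2 give NP-hardness. Membership in NP is clear, since no $x_j$ need exceed $\max_ib_i$. This proves assertion 1.

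For assertion 2, take $m=n_0^{\lceil1/\varepsilon\rceil}$ and $n=mn_0$, so that $n^{1-\varepsilon}<m$. The optimum is at most $mK$ if the formula is satisfiable, and at least $mK+m$ otherwise. A schedule within $n^{1-\varepsilon}$ of the optimum distinguishes the two cases.

For assertion 3, fix one unsatisfiable formula, so that $n_0$ depends only on $S$. Take $m=\lfloor n/n_0\rfloor$. The fractional optimum is at most $mK$, and the integer optimum is at least $mK+m$. Q.E.D.

Little room is left in these statements. Rounding up every coordinate of a fractional optimum costs fewer than $n$ workers. So assertion 2 fails at $\varepsilon=0$ unless P = NP, and the order of growth in assertion 3 is exact. For patterns that do not tile the integers, a linear gap already occurs with $b\equiv1$, as follows from [3, Theorem 5.1]. Assertion 3 also reaches the patterns that do tile.

The binary encoding is needed as well. Let $B=\max_i b_i$. One may fix $d$ consecutive variables and go once around the cycle by dynamic programming, remembering the last $d$ values. For fixed $S$, this solves (1.1) in $O\bigl(n(B+1)^{2d+1}\bigr)$ steps.

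## 9. Applications

**A. A lunch break.** Suppose that a shift consists of $a\ge1$ working periods, one break of fixed positive length, and $a'\ge1$ further working periods. Its pattern is an arithmetic progression only if $a=a'=1$. In every other case, minimizing the workforce for binary requirements is NP-hard. This includes the patterns $1101$ and $111101111$.

**B. A two-week assignment.** Suppose that temporary workers may start on any day, and that each works five days, rests two, and works five more. Over a long planning cycle, the relaxation can understate the workforce by a constant times the number of days. Without the two days of rest, its error is less than one worker [2].

Theorem 1.1 concerns a single pattern of bounded length. It does not classify menus of several patterns, nor schedules in which the days off form the fixed pattern while the cycle grows.
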